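# On non-convergence of scatter search with directional rounding for 0–1 programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Directional rounding maps a polytope $P$, cut from the LP relaxation of a 0–1 program, onto a set of 0–1 vectors that contains every feasible solution. Todosijević, Hanafi and Glover (2022) proposed a Convergent Scatter Search that repeatedly rounds and removes a corner of $P$, and stated that it converges finitely. We disprove this for the method with a fixed base point and with $P$ spanned by the neighbors of the LP optimum, and we show that no rule for choosing corners repairs it. On an open set of feasible programs with five variables, every run is infinite and never generates a feasible solution. On uniformly random multidimensional knapsack problems with a fixed number $m\ge5$ of constraints and capacities $\beta n$, $0<\beta<1/2$, with probability tending to one no run exhausts $P$ or closes more than a vanishing fraction of the integrality gap. Larger corners do not give an efficient remedy. With a fixed base point, any scheme that rounds exactly what it removes and keeps the remainder convex can be forced to generate $2^{n-2}$ solutions in one iteration. If the convex remainder is given up, a standard enumeration yields finite convergence with polynomial delay and memory.

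**Keywords:** Metaheuristics; Convergence; Scatter search; Directional rounding; Cutting planes

## 1. Introduction

We consider the 0–1 program

$$\min\{cx : Ax\le b,\ x\in\{0,1\}^n\}. \tag{1}$$

A mixed program whose continuous variables are slacks takes this form once the slacks are eliminated. We denote by $x(0)$ an optimal extreme point of the LP relaxation.

Scatter search [6] produces trial solutions by combining reference points. In its star path version [7], a combination is converted to a 0–1 vector by directional rounding, which rounds each coordinate in the direction in which it has moved from the base point $x(0)$. Suppose that a valid cutting plane separates $x(0)$ and meets the relaxation in a polytope $P$. Then every feasible solution is the rounding of a point of $P$, so any procedure that exhausts $P$ is an exact algorithm.

Todosijević, Hanafi and Glover [15] proposed such a procedure. Their Convergent Scatter Search (CSS) chooses an extreme point of the unexplored region and follows each incident edge until the rounding changes. It rounds the resulting corner and removes it. The framework [15, Algorithm 2] allows any extreme point and stops when the remaining volume is zero. The first implementation [15, Algorithm 3] takes the best extreme point and stops when the bound over the remaining region is close to the incumbent value. The argument given for finite convergence is that each iteration makes the region smaller.

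Such an argument is known to be insufficient for other cutting methods. Gomory and Hoffman [8] found an obstruction to the convergence of Dantzig's cuts, which is the precedent closest in spirit to our work. Zwart [16] gave counterexamples to two methods of global optimization, and non-convergent sequences of disjunctive cuts appear in [2,13,14]. These results concern other cuts and do not decide whether CSS converges. Moreover, a single non-convergent sequence would leave open whether a better choice of extreme points succeeds.

Our results are the following.

- We identify a polygon that CSS cannot touch under any choice of extreme points. It exists whenever five rows and three columns of the optimal tableau form a pentagram (Theorem 3.1 and Corollary 3.2).
- We give an open set of nondegenerate feasible programs with five variables on which every run of Algorithm 2 or 3 of [15] is infinite and finds no feasible solution (Theorem 3.3).
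- We show that the obstruction is typical. For uniformly random knapsack problems with fixed $m\ge5$ and capacities $\beta n$, $0<\beta<1/2$, with probability tending to one the bound of every run stalls at a vanishing fraction of the integrality gap (Theorem 3.5).
- We prove an exponential lower bound on the work in a single iteration, for every scheme that rounds exactly what it removes and keeps a convex remainder (Theorem 4.1 and Example 4.2). We then assemble from known techniques a convergent variant that avoids this bound (Theorem 4.3).

All the negative results assume a fixed base point, so they do not cover [15, Algorithm 4], which moves it. The examples use a cutting plane that meets every edge at $x(0)$. This includes the plane through the adjacent extreme points used in [15].

The extreme points of our polygon protect one another. A similar phenomenon is known for separately convex hulls [12], with a different removal operation and different configurations.

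Section 2 defines the removal step and pentagram matrices. Section 3 proves non-convergence. Section 4 studies how convergence can be restored, and Section 5 concludes.

## 2. Corner removal with directional rounding

### 2.1. Basic notations

We write $e$ for a vector of ones. Given a base point $\hat x\in[0,1]^n$, the *directional rounding* $\delta(\hat x,x)$ has $j$th coordinate $1$ if $x_j>\hat x_j$ and $0$ if $x_j<\hat x_j$. A tie gives $\hat x_j$ if this number is integral, and is broken arbitrarily otherwise. For a set $X$, put $\delta(\hat x,X)=\{\delta(\hat x,x):x\in X\}$.

Until Section 4.2 the base point is $x(0)$. Let $H_j=\{x:x_j=x(0)_j\}$, and for $z\in\{0,1\}^n$ let

$$O(z)=\{x: x_j\ge x(0)_j \text{ if } z_j=1,\quad x_j\le x(0)_j \text{ if } z_j=0\}.$$

Every point that rounds to $z$ lies in $O(z)$.

If $x(0)$ is nondegenerate, it has $n$ linearly independent edge directions $d^1,\dots,d^n$. A *section* is a simplex

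$$P=\operatorname{conv}\{x(0)+\theta_i d^i: i=1,\dots,n\},\qquad \theta_i>0,$$

whose vertices are LP feasible. Central projection from $x(0)$ identifies any two sections. It preserves faces, convex hulls and the signs of $x-x(0)$.

### 2.2. Definition and properties of corner steps

**Definition 2.1.** A *corner step* on a nonempty polytope $Q\subseteq P$ consists of the following operations.

(i) Choose an extreme point $v$ of $Q$.

(ii) For each adjacent extreme point $w$, choose $y(w)\in\,]v,w]$ such that the segment $[v,y(w)[$ meets no $H_j$ with $v\notin H_j$.

(iii) Let $C$ be the set of convex combinations of $v$ and the points $y(w)$ that give $v$ positive weight. Generate the trial solutions $\delta(x(0),C)$.

(iv) Replace $Q$ by any polytope $Q'$ with $Q\setminus C\subseteq Q'\subseteq Q$.

A *run* is a sequence of corner steps starting from $Q_0=P$. Its corners are $C_1,C_2,\dots$ and its regions are $Q_1,Q_2,\dots$.

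The step of [15] takes each $y(w)$ at the first breakpoint of its edge and puts $Q'=Q\setminus C$. Our definition also permits shorter steps, and any treatment of a degenerate vertex that discards only searched points. We grant the algorithm the exact rounding of $C$, so the way it is computed plays no role.

**Lemma 2.2.** *If a corner step at $v$ generates $z$, then $v\in O(z)$.*

**Proof.** Suppose $v_j<x(0)_j$. By (ii), every $y(w)$ satisfies $y(w)_j\le x(0)_j$. Hence $x_j<x(0)_j$ on $C$, and $z_j=0$. The case $v_j>x(0)_j$ is symmetric. □

Call a step *full* if each $y(w)$ is as far from $v$ as (ii) allows, and $Q'$ is the convex hull of these points and the extreme points other than $v$. This choice satisfies (iv). Indeed, on its ray from $v$, a point of $Q\setminus C$ lies between a convex combination of the $y(w)$ and a convex combination of the other extreme points. With few fractional variables, full steps suffice.

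**Proposition 2.3.** *If $x(0)$ has at most two fractional coordinates, some finite run of full steps empties $P$.*

**Proof.** Let the fractional coordinates be among $1$ and $2$. A full step deletes $v$. Each new extreme point lies on a hyperplane $H_j$ that strictly separates $v$ from a neighbor, so $j\in\{1,2\}$ and $v\notin H_j$.

First delete the extreme points outside $H_1\cup H_2$, and then those in $H_1\setminus H_2$. The region now lies in $H_2$. Next delete those in $H_2\setminus H_1$, and finally those in $H_1\cap H_2$. No phase creates a point of its own class or of an earlier class, so each phase is finite. □

### 2.3. Pentagram matrices

Let $T=\{\lambda\in\mathbb R^3_+: e\lambda=1\}$.

**Definition 2.4.** A $5\times3$ matrix $G$ is a *pentagram matrix* if the equations $(G\lambda)_k=0$, $k=1,\dots,5$, define in the plane of $T$ the five diagonal lines of a convex pentagon lying in the relative interior of $T$.

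**Lemma 2.5.** *Pentagram matrices form an open set. This set is invariant under multiplying rows by nonzero numbers and columns by positive numbers.*

**Proof.** Each vertex of the pentagon is a transversal intersection of two of the lines, so it depends continuously on $G$. Convex position and membership in the relative interior of $T$ are open conditions. Row scaling does not change the lines. Positive column scaling acts by a projective bijection of $T$. □

**Example 2.6.** The points $(0,2),(2,1),(1,-1),(-1,-1),(-2,1)$ are the vertices of a convex pentagon $K$. Its diagonals lie on the zero sets of the coordinates of

$$g(p,q)=\Big(1-q,\ \ 1-\tfrac{3p+q}{2},\ \ 1+\tfrac{3p-q}{2},\ \ 1-2p+3q,\ \ 1+2p+3q\Big).$$

No three of these lines are concurrent. The set $\{g\ge0\}$ is the inner pentagon with vertices $(\pm\frac13,1)$, $(\pm\frac7{11},\frac1{11})$ and $(0,-\frac13)$. It lies in the interior of $K$.

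Evaluating $g$ at the vertices of any triangle that contains $K$ in its interior gives a pentagram matrix. We use two such triangles. The first has vertices $(0,4)$ and $(\pm6,-2)$. The second has vertices $(\pm6,24)$ and $(0,-24)$. After the first three rows are negated, the second gives the pentagram matrix $(w^1,w^2,-w^3)$, where

$$w^1=(23,20,2,61,85),\quad w^2=(23,2,20,85,61),\quad w^3=(25,13,13,71,71). \tag{2}$$

## 3. Fundamental analysis of corner removal

### 3.1. Polygons that cannot be reached

Let $F$ be a two-dimensional face of $P$, and let $K$ be a convex polygon in its relative interior. We call $K$ *braced* if through each of its vertices pass two distinct lines of the form $H_j\cap\operatorname{aff}F$, both meeting the relative interior of $K$.

**Theorem 3.1.** *If $K$ is braced, then in every run $K\subseteq Q_t$ and $K\cap C_t=\emptyset$ for all $t\ge1$.*

**Proof.** Interiors are taken in $\operatorname{aff}F$. We show by induction that $K$ stays in the interior of $Q\cap F$, which is a face of the current region $Q$. Consider a step at $v$.

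If $v\notin F$, then $C\cap F=\emptyset$, because $F$ is a face of $P$ and every point of $C$ gives $v$ positive weight. Thus $Q\cap F$ is unchanged.

If $v\in F$, then $v$ is a vertex of the polygon $Q\cap F$. Let $y^1,y^2$ be the points chosen on its two edges in this polygon. Then $C\cap F\subseteq\Delta=\operatorname{conv}\{v,y^1,y^2\}$. Take an affine function $h$ on $\operatorname{aff}F$ with $h(v)<0$ and $h(y^1)=h(y^2)=0$, so that

$$\Delta=Q\cap F\cap\{h\le0\}.$$

It suffices to prove that $h>0$ on $K$.

Let $o$ be a vertex of $K$ minimizing $h$, and suppose $h(o)\le0$. Then $o\in\Delta$. Since $o$ is interior to $Q\cap F$, it lies on neither edge at $v$. Therefore $o$ is a convex combination

$$o=\alpha v+\beta_1y^1+\beta_2y^2,\qquad \alpha\ge0,\quad \beta_1,\beta_2>0.$$

At least one of the two bracing lines through $o$ misses $v$. Write it as $\{f=0\}$, with $f$ affine and $f(v)>0$. Condition (ii) gives $f(y^1),f(y^2)\ge0$. Since $f(o)=0$, we obtain $\alpha=0$ and $f(y^1)=f(y^2)=0$.

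Hence this line is $\{h=0\}$, and $h(o)=0$. By the choice of $o$ we have $h\ge0$ on $K$. So the line misses the interior of $K$, a contradiction. □

Two diagonals pass through each vertex of a convex pentagon, and both meet its interior. Also, any three vertices of a section span a face. Lemma 2.5 therefore gives a criterion that can be read from the optimal tableau.

**Corollary 3.2.** *Suppose that $x(0)$ is nondegenerate and that three edge directions, restricted to five coordinates, form a pentagram matrix. Then the corresponding face of any section contains a pentagon, no point of which is ever rounded or removed in any run.*

### 3.2. A program on which no feasible solution is found

For $x\in\{0,1\}^5$ put $u=2x-e$, and define

$$\ell=3u_2+3u_3-4u_1,\qquad \varphi=4(u_3-u_2)-3(u_5-u_4),\qquad \psi=u_4+u_5-8(u_2+u_3)+14u_1.$$

For an integer $M>20$, consider

$$\begin{array}{ll}\text{minimize}& u_2+u_3-u_1\\ \text{s.t.}& 5u_2+4u_3-3u_1\ge0,\qquad 4u_2+5u_3-3u_1\ge0,\\ &\ell+M\varphi\ge0,\qquad \ell+M\psi\ge0,\qquad \ell-M\varphi-M\psi\ge0.\end{array}\tag{3}$$

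**Theorem 3.3.** *For every sufficiently large $M$, program (3) and all programs with sufficiently close data have the following properties. The LP optimum is unique and nondegenerate, and $e$ is the only feasible 0–1 solution. For every section and every run,*

(a) *the four-dimensional volumes of the regions $Q_t$ are bounded away from zero;*

(b) *the solution $e$ is never generated.*

*Consequently, Algorithms 2 and 3 of [15] never stop and never find a feasible solution, whatever extreme points they choose.*

**Proof.** *Feasible solutions.* The last three constraints imply $\ell\ge0$ and $|\varphi|,|\psi|\le2\ell/M\le20/M<1$. So a feasible $u\in\{-1,1\}^5$ has $\varphi=\psi=0$. The first equation forces $u_2=u_3$ and $u_4=u_5$. The second becomes $u_4=8u_2-7u_1$, which forces $u=\pm e$. The vector $u=e$ satisfies all five constraints strictly, and $-e$ violates them. The set of feasible 0–1 solutions is therefore $\{e\}$, also after a small perturbation.

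*The LP optimum.* The five constraint forms are linearly independent, and their sum is $18(u_2+u_3-u_1)$. Hence $u=0$, that is $x(0)=e/2$, is the unique LP optimum, and it is nondegenerate. Uniqueness and nondegeneracy persist under small perturbations, and the edge directions vary continuously.

*The edge directions.* Normalize them to have objective value $1$. The map $g$ of Example 2.6 parametrizes the plane $\{\varphi=\psi=0,\ u_2+u_3-u_1=1\}$. On this plane the first two constraint forms equal $\frac32(4-p-q)$ and $\frac32(4+p-q)$, while $\ell=2+q$. Two of the directions are therefore

$$d^4=g(6,-2),\qquad d^5=g(-6,-2).$$

On the other three, $d^1,d^2,d^3$, the first two forms vanish, $\ell=6$ and $|\varphi|,|\psi|\le12/M$. They tend to $g(0,4)$ as $M\to\infty$.

Thus, for large $M$ and small perturbations, the simplex $S=\operatorname{conv}\{d^1,\dots,d^5\}$ is arbitrarily close to the triangle

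$$S_0=\operatorname{conv}\{g(0,4),\,g(6,-2),\,g(-6,-2)\}.$$

We identify the section with $S$ by central projection, so that $O(e)$ becomes the nonnegative orthant. By Lemma 2.5, each face $F_i=\operatorname{conv}\{d^i,d^4,d^5\}$, $i=1,2,3$, contains a braced pentagon $K_i$ close to $g(K)$.

*Proof of (a).* By Theorem 3.1, every $Q_t$ contains $L=\operatorname{conv}(K_1\cup K_2\cup K_3)$. The affine hull of $L$ contains all five vertices of $S$, so $L$ has positive volume.

*Proof of (b).* We first show that $R=S\cap\mathbb R^5_+$ is contained in $L$. No point of $S_0$ has three zero coordinates, and by compactness the same holds for $S$. A vertex of $R$ in the relative interior of a $k$-dimensional face of $S$ has at least $k$ zero coordinates. So every vertex of $R$ lies in a face of dimension at most two.

Apart from $F_1,F_2,F_3$, these faces lie close to the boundary of $S_0$. That boundary misses $\mathbb R^5_+$, so they miss it too. The nonnegative points of $F_i$ lie close to the inner pentagon of Example 2.6, and hence in $K_i$. All vertices of $R$ thus belong to $L$.

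Suppose that step $t$, performed at $v$, generates $e$. Lemma 2.2 gives $v\in R\subseteq L\subseteq Q_{t-1}$. Since $v$ is extreme in $Q_{t-1}$, it belongs to some $K_i$. But $v\in C_t$, contrary to Theorem 3.1.

Finally, Algorithm 2 cannot stop because of (a). Algorithm 3 cannot stop because, by (b), it never has an incumbent. □

### 3.3. Random multidimensional knapsack problems

Fix $m\ge5$ and $0<\beta<1/2$. We use the model of Dyer and Frieze [4],

$$\max\Big\{\sum_j c_jx_j:\ \sum_j a_jx_j\le b=\beta n e,\quad x\in\{0,1\}^n\Big\},\tag{4}$$

where the columns $(c_j,a_j)$ are independent and uniform in $[0,1]\times[0,1]^m$. Let $z_{LP}$ and $z_{IP}$ be the optimal values of the relaxation and of (4). Below, $\kappa>0$ and all implied constants depend only on $m$ and $\beta$, and may change from line to line.

Almost surely the LP is primal and dual nondegenerate. Its dual solution $y\ge0$ minimizes $\beta\,ey+\frac1n\sum_j(c_j-ya_j)_+$, and so $\beta\,ey\le1$. These convex functions converge in probability, uniformly on compact sets, to

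$$\Phi(y)=\beta\,ey+\mathbb E(c-ya)_+.$$

The function $\Phi$ is symmetric in the coordinates of $y$, and its Hessian $\mathbb E[aa^T\mathbf 1(ya<1)]$ is positive definite. Its partial derivatives at $0$ equal $\beta-\frac12<0$. Its unique minimizer is therefore $y^*=\tau e$ with $\tau>0$.

With probability tending to one, then, $y$ lies in $N=[\tau/2,2\tau]^m$. In that case all $m$ constraints are tight and $x(0)$ has exactly $m$ fractional coordinates. Their columns $a_j$ form a matrix $B$. Put $\bar c_j=c_j-ya_j$ and $\eta=\min\{1,1/(4\tau m)\}$. Note that $ya\le\frac12$ for $y\in N$ and $a\in[0,\eta]^m$.

We need two estimates. The second is a weak form of the gap lower bounds studied in [4,5], and we prove the version that we use.

**Lemma 3.4.** *With probability tending to one,*

$$|\det B|\ge(\log n)^{-1/8}\qquad\text{and}\qquad z_{LP}-z_{IP}\ge s:=(\log n)^{3/2}/n.$$

**Proof.** *A local estimate.* For a fixed $y\in N$, let $\Sigma_y$ be the sum of $n-O(\log^2n)$ independent copies of $a\mathbf 1(c>ya)$. Let $D$ be a cube of side $h\le m$ within distance $O(\log^2 n)$ of $b$. We claim that

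$$\Pr(\Sigma_y\in D)\le O\big(h^mn^{-m/2}\big)\exp(-\kappa n\|y-y^*\|^2)+O(\exp(-\kappa n)).\tag{5}$$

Split the sum into two independent halves. Except with exponentially small probability, each half contains at least $\kappa n$ columns in $]\frac12,1]\times[0,\eta]^m$. Conditionally on their indices, these columns contribute independent vectors uniform in $[0,\eta]^m$, whose sum has density $O(n^{-m/2})$. Hence either half falls in any prescribed cube of side $h$ with probability $O(h^mn^{-m/2})+\exp(-\kappa n)$.

Moreover, $\mathbb E\Sigma_y=b-n\nabla\Phi(y)+O(\log^2n)$, and $\|\nabla\Phi(y)\|\ge\kappa\|y-y^*\|$ on $N$. If $\Sigma_y\in D$, one half therefore deviates from its mean by at least $\kappa n\|y-y^*\|-O(\log^2n)$. Apply Hoeffding's inequality to that half and the preceding bound to the other. This proves (5). For $h\ge1/n$, the right side of (5) integrates over $N$ to $O(h^mn^{-m})$.

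*The determinant.* Fix a candidate set of $m$ basic indices. Given $B$, the vector $y=c_BB^{-1}$ has density at most $|\det B|$ and is independent of the other columns. If this basis is optimal, then $b-\Sigma_y\in B[0,1]^m\subseteq[0,m]^m$, where $\Sigma_y$ sums over the nonbasic columns.

By (5), the probability that the basis is optimal with $y\in N$ and $|\det B|\le\theta$ is $O(\theta n^{-m})$. Summing over at most $n^m$ candidates gives $O(\theta)$. Take $\theta=(\log n)^{-1/8}$.

*The gap.* Let $x$ be feasible in (4), and let $J$ be the set of nonbasic indices at which it differs from $x(0)$. Then

$$z_{LP}-cx=y(b-Ax)+\sum_{j\in J}|\bar c_j|.$$

If this is at most $s$, then $b-Ax\in[0,2s/\tau]^m$ and $\sum_{j\in J}|\bar c_j|\le s$.

Fix the basic indices, the values of $x$ on them, and a set $J$ of size $k$. Given $B$ and $y$, the condition on $J$ has probability at most $(2s)^k/k!$, because the $\bar c_j$ are independent with densities at most one. Given also the columns in $J$, the vector $Ax$ is a fixed vector of norm $O(m+k)$ plus the sum $\Sigma_y$ over the remaining columns.

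For $k\le\log^2n$, apply (5) and integrate over $y$, whose density is at most $m!$. Summing over all choices gives

$$O(s^m)\sum_{k\ge0}\frac{(2ns)^k}{(k!)^2}\le O(s^m)\exp\big(2\sqrt{2ns}\big)=o(1).$$

Larger sets contribute at most $n^m\sum_{k>\log^2n}(2ns)^k/(k!)^2=o(1)$. □

**Theorem 3.5.** *Fix $m\ge5$ and $0<\beta<1/2$. With probability tending to one as $n\to\infty$, problem (4) has the following property. For every section, every run and every $t$, the region $Q_t$ is nonempty and*

$$\max_{x\in Q_t}cx-z_{IP}\ \ge\ \big(1-(\log n)^{-1/4}\big)(z_{LP}-z_{IP})\ >\ 0.$$

**Proof.** Extend the positive vectors in (2) by ones to vectors of $\mathbb R^m$. By Lemma 2.5, they lie in open simplicial cones $U_1,U_2,U_3$ inside the positive orthant with the following property: whenever $u^i\in U_i$, the first five rows of $(u^1,u^2,-u^3)$ form a pentagram matrix.

Put $s'=(\log n)^{5/4}/n$ and define subsets of the unit cube by

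$$W_i=\{(c,a):B^{-1}a\in U_i,\ 0<c-ya<s'\}\quad(i=1,2),$$

$$W_3=\{(c,a):B^{-1}a\in U_3,\ -s'<c-ya<0\}.$$

To bound their volumes, consider $a=Bu$ with $u\in U_i$ and $\eta/2\le\|u\|_1\le\eta$. These points lie in $[0,\eta]^m$ and fill volume at least $\kappa|\det B|$. By Hadamard's inequality, each column of $B$ has norm at least $\kappa|\det B|$. Hence $s'\le\kappa|\det B|\le ya\le\frac12$ for large $n$, by Lemma 3.4. The whole interval allowed for $c$ thus lies in $[0,1]$, and

$$\operatorname{vol}W_i\ge\kappa s'|\det B|\ge\kappa(\log n)^{9/8}/n.$$

Sets defined by $m+2$ linear inequalities form a family of finite VC dimension. By the $\varepsilon$-net theorem [9], there is a constant $C_0$ such that, with probability tending to one, the $n$ random columns meet every member of this family of volume at least $C_0\log n/n$. This holds for all members simultaneously, so the dependence of $W_i$ on the data is harmless. Each $W_i$ therefore contains a column, say with index $j_i$.

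The signs of the reduced costs show that $j_1,j_2$ are nonbasic at $1$ and $j_3$ is nonbasic at $0$. The basic parts of their edge directions are

$$B^{-1}a_{j_1},\qquad B^{-1}a_{j_2},\qquad -B^{-1}a_{j_3}.$$

By Corollary 3.2, the corresponding face of the section contains a pentagon that stays in every $Q_t$. Along edge $j_i$ the objective decreases by at most $|\bar c_{j_i}|<s'$. So $cx\ge z_{LP}-s'$ on this pentagon. Since $s'=(\log n)^{-1/4}s$, Lemma 3.4 completes the proof. □

## 4. Convergent search with directional rounding

### 4.1. The cost of a convex unexplored region

One might try to repair CSS by removing larger pieces, or pieces of another shape. To cover all such repairs, call a sequence of convex sets $P=Q_0\supseteq Q_1\supseteq\cdots$ a *convex scheme*. Its trial solutions at iteration $t$ are

$$Z_t=\delta(x(0),Q_{t-1}\setminus Q_t).$$

**Theorem 4.1.** *Let $P$ be a polytope, let $z\in\{0,1\}^n$ and let $k\ge1$. Suppose that $O(z)$ meets no face of $P$ of dimension less than $k$. If a convex scheme generates $z$ at iteration $t$, then $|Z_r|\ge2^{k-1}$ for some $r\le t$.*

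**Proof.** Some point of $P\cap O(z)$ is absent from $Q_t$. By convexity, some vertex $o$ of $P\cap O(z)$ is absent as well. Let $F$ be the face of $P$ with $o$ in its relative interior, and let $d=\dim F\ge k$.

Since $o$ is a vertex, it is the only common point of $\operatorname{aff}F$ and the hyperplanes $H_j$ through $o$. So $d$ of the functions $x_j-x(0)_j$ form a coordinate system on $\operatorname{aff}F$ with origin $o$.

Let $r\le t$ be the first index at which $o$ is not interior to $Q_r\cap F$ within $\operatorname{aff}F$. Then $Q_{r-1}$ contains a ball of $\operatorname{aff}F$ centered at $o$. By separation, $Q_r$ misses an open half of this ball. Of each pair of opposite open orthants in the chosen coordinates, at least one meets this half-ball. The half-ball is removed at iteration $r$, so $|Z_r|\ge2^{d-1}$. □

**Example 4.2.** For $n\ge2$, minimize $\sum_jx_j$ subject to $nx_i+\sum_jx_j\ge n$ for $i=1,\dots,n$. The unique LP optimum is $e/2$, and it is nondegenerate. The only feasible 0–1 solution is $e$. Every point of $O(e)$ other than $e/2$ satisfies all $n$ constraints strictly, so $O(e)$ meets a section only in its relative interior.

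Theorem 4.1 applies with $k=n-1$. Any convex scheme on a section that finds the solution generates at least $2^{n-2}$ trial solutions in one iteration.

### 4.2. A variant without cuts

The bound disappears if the unexplored set is represented by sign patterns. Let $R$ be a polytope and let $\hat x\in[0,1]^n$ be any base point. Fix the outcome of a tie for each coordinate. Then each condition $\delta(\hat x,x)_j=z_j$ is a weak or strict linear inequality.

The following procedure applies Lawler's partitioning [10] to these conditions. It is started with any point $r\in R$ and with $k=0$.

**Algorithm 1.** Directional rounding of a polytope

```
Function Explore(r, k)
  Generate z = δ(x̂, r), and update the incumbent if z is feasible;
  for j = k+1 to n do
    Seek r' in R whose rounding agrees with z in coordinates 1, ..., j-1
      and differs from z in coordinate j;
    if r' exists then Explore(r', j);
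  end for
```

The count below is the standard one for the orthants met by a convex set, which underlies Lawrence's theory of lopsided sets [11] (see also [1]).

**Theorem 4.3.** *Algorithm 1 generates each element of $\delta(\hat x,R)$ exactly once and stores at most $n+1$ reference points. For rational data it uses polynomial memory and polynomial time between consecutive trial solutions. The number of trial solutions is at most the number of sets $J\subseteq\{1,\dots,n\}$ for which $R$ has a point with $x_j=\hat x_j$ for all $j\in J$.*

**Proof.** Any other rounding that shares the first $k$ coordinates of $z$ has a unique first coordinate $j>k$ in which it differs from $z$. Downward induction on $k$ shows that a call generates exactly the roundings with its prefix, each once.

At most $n+1$ calls are open at a time. Each search for $r'$ is one linear program, in which a common slack of the strict inequalities is maximized. Only $O(n^2)$ searches occur between two outputs.

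For the count, let $N_j(R)$ be the number of prefixes of length $j$ in $\delta(\hat x,R)$. The points having a given prefix form a convex set. If a prefix of length $j-1$ extends in both ways, the segment joining two witnesses meets $\{x_j=\hat x_j\}$. Hence

$$N_j(R)\le N_{j-1}(R)+N_{j-1}(R\cap\{x_j=\hat x_j\}).$$

Since $N_0$ equals one on nonempty sets and zero on the empty set, induction gives the bound. □

With $R=P$ and $\hat x=x(0)$, this is a finite exact method.

For problem (4) it is better to take $\hat x=e/2$ and to let $R_i$ be the set of LP feasible points with $cx\ge z_{LP}-2^i/n$. Apply Algorithm 1 to $R_0,R_1,\dots$, and stop after the first $R_i$ that contains one of its trial solutions. Every 0–1 point is its own rounding, so the incumbent is then optimal. The counting argument of Dyer and Frieze [4], used for branch-and-bound in [3], now applies.

**Corollary 4.4.** *Fix $m\ge5$, $0<\beta<1/2$ and $\varepsilon>0$. For large $n$, with probability at least $1-\varepsilon$, this procedure solves (4) with $n^{O(1)}$ trial solutions. The exponent depends on $m$, $\beta$ and $\varepsilon$.*

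**Proof.** By [4], there is a constant $C_1$ such that $z_{LP}-z_{IP}\le C_1\log^2n/n$ with probability at least $1-\varepsilon/2$ for large $n$. The procedure then uses only values $2^i/n\le\gamma:=2C_1\log^2n/n$.

Every set $J$ counted in Theorem 4.3 satisfies $\sum_{j\in J}|\bar c_j|\le2\gamma$. With $\lambda=n/\log n$, the number of such sets is at most

$$\exp(2\lambda\gamma)\prod_j\big(1+\exp(-\lambda|\bar c_j|)\big).$$

For a fixed set of $m$ basic indices, the product has expectation at most $2^m(1+2/\lambda)^n\le2^mn^2$. By Markov's inequality and a union bound, with probability tending to one it is at most $n^{m+3}$ for all such sets. Each of the $O(\log\log n)$ rounds then generates at most $n^{4C_1+m+3}$ solutions. □

## 5. Conclusions

Convergent Scatter Search with a fixed base point does not converge in general, and no choice of extreme points makes it do so. A $5\times3$ pattern in the optimal tableau prevents it from exhausting its region. This pattern can hide the only feasible solution, and it occurs with probability tending to one in the random knapsack model (4). Larger removals that keep the region convex need exponential work in a single iteration in the worst case, while enumeration by sign patterns converges with polynomial delay.

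Two questions remain open. A run that empties the section always exists when the LP optimum has at most two fractional coordinates, and it need not exist with five. We do not know the answer for three or four. We also do not know whether the variant that moves the base point, [15, Algorithm 4], is finite.
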